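\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{\Large\textbf{Quasi-Controllability and Estimates of Transients\\
in Discrete Systems with Both Arbitrary and Random Switching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\centering\normalsize ABSTRACT}
We study linear difference equations in which the matrix of each step is
random and its law is selected from a given family, with arbitrary
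dependence on the past. A quasi-controllability measure with a permitted
failure probability $\eps$ is introduced. For uniformly bounded matrices
with uniformly bounded inverses, and for $\eps<1/2$, we prove that almost
sure stability alone implies an explicit bound on the geometric mean of
the amplitude. The bound is polynomial in the reciprocal of the measure,
holds at all bounded stopping times, and does not involve the dimension
separately. The threshold $1/2$ is exact. The same bound holds for moments
of every order under stability of that order. A companion estimate for
positive orders, valid also for singular matrices, contains the overshoot
theorem of Kozyakin, Kuznetsov and Pokrovskii. Applications concern the
distribution of peaks, worst-case Lyapunov exponents and desynchronized
systems.

\section*{\centering\normalsize INTRODUCTION}
Stability of the equation
\begin{equation}\label{eq}
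x(n+1)=A(n)x(n),\qquad x(n)\in\R^N,
\end{equation}
does not by itself limit the size of a solution in the transient phase.
Kozyakin, Kuznetsov and Pokrovskii \cite{KKP,KKP2} showed that it does if
the matrices $A(n)$ are taken from a finite family $\fA$ without
nontrivial common invariant subspaces. They called such families
quasi-controllable, assigned to them a number $\sigma_p(\fA)$, positive
for $p\ge N-1$, and proved the following. If the solutions are uniformly
bounded over \emph{all} switching sequences, then the supremum $\chi(\fA)$
of the norms of all products satisfies
\begin{equation}\label{old}
\chi(\fA)\le 1/\sigma_p(\fA).
\end{equation}
Related estimates were obtained in \cite{Pro,Wir,Koz}. For reducible
families, bounds that grow polynomially in time are the subject of
\cite{EW,CS}. All these results depend on the growth rate along the worst
switching sequence.

When some of the switching is caused by noise, that rate can be far too
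pessimistic; see \cite{CMS} for a comparison of deterministic and
probabilistic rates. Take the scalar equation in which $A(n)$ equals $2$
or $1/8$, independently and with equal probabilities. Its solutions decay
exponentially with probability one. However, $\chi=\infty$, and even
$\E|x(n)|=(17/16)^n|x(0)|$ is unbounded. What remains bounded is the
geometric mean $\exp\E\log|x(n)|$.

For independent identically distributed matrices, irreducibility gives
estimates of the moments of each order $s>0$; see \cite{Feng,GL}, and
\cite{OM} for the limit $s\to\infty$. The elementary estimates of this kind
lose a factor $e^{\mathrm{const}/s}$ in the amplitude, so they say nothing
in the limit $s\to0$, which corresponds to almost sure stability. That case
is usually treated by means of the stationary measure on the projective
space, under strong irreducibility and a contraction assumption \cite{BL}.
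Recent concentration and cancellation estimates are given in
\cite{AS,Pen,BM}. Their constants depend on asymptotic properties of the
random product, and they concern a single fixed law. We know of no analogue
of (\ref{old}) under almost sure stability when the law of the next matrix
is uncertain and may react to the past.

This paper supplies such an analogue. The number $\sigma_p$ asks that
\emph{some} short product move a given vector away from a given hyperplane.
We ask instead that a short random product, chosen without knowledge of the
hyperplane, do so with probability at least $1-\eps$. This defines a
measure $\sigma_{p,\eps}$ which, like $\sigma_p$, involves only $p$ steps
of the system. The main result is as follows: \emph{if the matrices and
their inverses have norms at most $L$, and the system is almost surely
stable under every nonanticipating choice of laws, then for $\eps<1/2$ the
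geometric mean of the amplitude never exceeds
$(L^{2p}/\sigma_{p,\eps})^{C(\eps)}$.} For small $\eps$ the exponent of
$1/\sigma_{p,\eps}$ can be taken close to $1$, its value in (\ref{old}).
For $\eps=1/2$ the statement is false, so ordinary quasi-controllability
does not suffice. It is also false without the assumption on the inverses.

As in \cite{KKP}, we show that an excessive peak can be reproduced from
every initial state, and then repeat it to obtain instability. In
\cite{KKP} one steers the state into a favourable position for a product
that is known in advance. With noise the product is not known, and a failed
attempt may cost an amount proportional to its length. The new step is a
rule for abandoning an attempt, whose cost does not depend on this length.

\section*{\centering\normalsize QUASI-CONTROLLABLE FAMILIES OF LAWS}
This section describes the switching model and the measure
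$\sigma_{p,\eps}$, and gives conditions for this measure to be positive.

\subsection*{\normalsize Definitions and basic properties}
Fix any norm in $\R^N$. Matrices and linear functionals carry the induced
norms. Let $\fM$ be a nonempty family of probability laws on the real
$N\times N$ matrices, and let $\supp\fM$ be the union of their supports.
\emph{This set is always assumed to be bounded.} Neither $\fM$ nor
$\supp\fM$ need be finite. Where indicated, we also assume that
\begin{equation}\label{H}
\|A\|\le L,\quad \|A^{-1}\|\le L\qquad (A\in\supp\fM).
\end{equation}
For $t>0$, the family $t\fM$ consists of the laws of $tA$, where the law of
$A$ is in $\fM$.

A \emph{regime} is a probability space with a filtration $(\F_n)_{n\ge0}$
and random matrices $A(n)$ such that $A(n)$ is $\F_{n+1}$-measurable and
its conditional law given $\F_n$ belongs to $\fM$ almost surely. Thus an
opponent chooses the law, using the past and additional randomness, and
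chance then chooses the matrix. Put
\[
X_{k,n}=A(n-1)\cdots A(k),\qquad X_{k,k}=I,\qquad X_n=X_{0,n}.
\]
The following operations turn regimes into regimes:
\begin{itemize}
\item adding independent information to the filtration;
\item conditioning on an event of $\F_k$ and starting the clock at time $k$;
\item continuing after a bounded stopping time with an independent regime,
selected from a finite list according to the past.
\end{itemize}

Let $p\ge1$ and $0<\eps<1$. The \emph{$(p,\eps)$-measure of
quasi-controllability} $\sigma_{p,\eps}(\fM)$ is the supremum of the numbers
$\sigma\ge0$ with the following property. For every unit vector $x$ there
are a regime and a stopping time $\theta\le p$ such that $z=X_\theta x$
satisfies
\begin{equation}\label{steer}
\Pp\{|y(z)|<\sigma\}\le\eps
\quad\text{for every linear functional $y$ of norm one.}
\end{equation}
We call such a random vector $z$ a \emph{$\sigma$-steering} of $x$. It
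satisfies
\begin{equation}\label{steerR}
\Pp\{\|Rz\|<\sigma\|R\|\}\le\eps\quad\text{for every fixed matrix $R$.}
\end{equation}
Indeed, if $R\ne0$, choose a functional $f$ of norm one with
$\|f\circ R\|=\|R\|$ and apply (\ref{steer}) to $y=f\circ R/\|R\|$. Under
(\ref{H}) we have $L^{-p}\le\|z\|\le L^p$, and so
$\sigma_{p,\eps}(\fM)\le L^p$.

For a finite family $\fA$ of matrices, let $\fA_p$ be the set of products
of at most $p$ factors from $\fA$, including $I$. The measure
$\sigma_p(\fA)$ of \cite{KKP} is the largest radius of a centred ball that
lies in the convex hull of $\{\pm Rx:R\in\fA_p\}$ for every unit $x$. By
the separation theorem,
\begin{equation}\label{dual}
\sigma_p(\fA)=\min_{\|x\|=\|y\|=1}\ \max_{R\in\fA_p}|y(Rx)|.
\end{equation}
Let $\fM(\fA)$ be the family of point masses at the matrices of $\fA$. It
describes arbitrary switching without noise.

\begin{thrm}\label{Tdet}
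We have $\sigma_{p,\eps}(\fM(\fA))\le\sigma_p(\fA)$, with equality when
$\eps\ge1-1/|\fA_p|$.
\end{thrm}
\begin{proof}
Since $X_\theta\in\fA_p$ and $\eps<1$, the inequality follows from
(\ref{dual}). For the equality, choose an element of $\fA_p$ uniformly at
time $0$, execute its factors, and stop.
\end{proof}

A set of invertible matrices is \emph{strongly irreducible} if no nonempty
finite collection of nonzero proper subspaces is permuted by all of them.

\begin{thrm}\label{Tpos}
Assume {\rm(\ref{H})}. The set $\supp\fM$ is strongly irreducible if and
only if for every $\eps$ there is $p$ with $\sigma_{p,\eps}(\fM)>0$. This
is the case if $\supp\fM$ has no nontrivial common invariant subspace and
none of its matrices has two distinct eigenvalues whose ratio is a root of
unity.
\end{thrm}
\begin{proof}
Let $\supp\fM$ be strongly irreducible. Choose laws $\mu_j\in\fM$, $j\ge1$,
whose supports have union dense in $\supp\fM$, and put
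$\mu=\sum_j2^{-j}\mu_j$. Independent matrices of law $\mu$ form a regime if
the index $j$ is revealed one step ahead. Let $\theta$ be independent of
them and uniform on $\{0,\dots,p-1\}$.

Suppose that $\sigma_{p,\eps}(\fM)=0$ for all $p$. Then there are unit
$x_p$ and $y_p$ with
\[
\Pp\{|y_p(X_\theta x_p)|<L^{-p}/p\}>\eps .
\]
Let $\nu_p$ be the law of the line through $X_\theta x_p$. It gives mass
greater than $\eps$ to the lines $\R v$ with $|y_p(v)|<\|v\|/p$, and
$\mu*\nu_p-\nu_p$ has total variation at most $2/p$. Along a subsequence,
$y_p\to y$ and $\nu_p$ tends weakly to a $\mu$-stationary measure that
gives mass at least $\eps$ to the lines in $\ker y$. This contradicts
Furstenberg's lemma: a stationary measure of a law with strongly
irreducible support gives mass zero to every proper projective subspace
\cite[Part~A, Ch.~III]{BL}.

Conversely, let $m$ nonzero proper subspaces be permuted, and take $x$ in
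one of them. Then $X_\theta x$ lies in some fixed one of them with
probability at least $1/m$. Hence $\sigma_{p,\eps}(\fM)=0$ for $\eps<1/m$
and all $p$.

For the last assertion, let $A\in\supp\fM$ permute a finite collection of
subspaces. Some power $A^k$, $k\ge1$, fixes each of them. The function
$t\mapsto t^k$ is injective on the spectrum of $A$ and has nonzero
derivative there. By Hermite interpolation, $A$ is a polynomial in $A^k$,
with coefficients that may be taken real. So $A$ fixes each of the
subspaces. A collection permuted by all of $\supp\fM$ would thus consist of
common invariant subspaces.
\end{proof}

\subsection*{\normalsize Examples}
Theorem~\ref{Tpos} gives no numerical values. In the next two examples they
are explicit.

\begin{ex}\label{Exco}
Let $\fA=\{A_1,\dots,A_M\}$, and let $\fM$ contain the law of
$u_0I+u_1A_1+\dots+u_MA_M$, where $u$ is uniform on the simplex of
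probability vectors. Then
\[
\sigma_{p,\eps}(\fM)\ge\Bigl(\frac{\eps}{4Mp}\Bigr)^p\sigma_p(\fA).
\]
To see this, use that law $p$ times. Then $y(X_px)$ is a polynomial $f$ of
degree at most $p$, evaluated at a uniform point of a convex body
$V\subset\R^{Mp}$, and $\max_V|f|\ge\sigma_p(\fA)$ by (\ref{dual}). The
inequality of Brudnyi and Ganzburg \cite{BG} states that
$\max_V|f|\le(4Mp|V|/|E|)^p\sup_E|f|$ for every $E\subset V$ of positive
volume. Apply it to $E=\{|f|<\sigma\}$.
\end{ex}

\begin{ex}\label{Exnoise}
Let the norm be Euclidean, and let $\fM$ contain the law of $U+\delta\Xi$.
Here $U$ is a fixed matrix, $\delta>0$, and the entries of $\Xi$ are
independent and uniform on $[-1,1]$. Then
$\sigma_{1,\eps}(\fM)\ge\eps\delta/\sqrt2$. Indeed, the numbers $y_ix_j$
form a unit vector in $\R^{N^2}$. By Ball's theorem \cite{Ball}, hyperplane
sections of a unit cube have volume at most $\sqrt2$. Hence the density of
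$y((U+\delta\Xi)x)$ is at most $1/(\sqrt2\,\delta)$.
\end{ex}

\section*{\centering\normalsize
QUASI-CONTROLLABILITY AND THE PEAK EFFECT UNDER NOISE}
We now state the main estimate, draw some consequences from it, and then
give its proof.

\subsection*{\normalsize A priori estimate of the overshooting measures}
For a bounded random variable $Z\ge0$ write
\[
[Z]_s=(\E Z^s)^{1/s}\quad(s>0),\qquad [Z]_0=\exp\E\log Z .
\]
The \emph{overshooting measure of order $s$} is
\[
\chi_s(\fM)=\sup\,[\,\|X_\tau\|\,]_s,
\]
where the supremum is over all regimes and all bounded stopping times
$\tau$. We call $\fM$ \emph{absolutely stable of order $s$} if, in every
regime and for every $x(0)\in\R^N$, the solution of (\ref{eq}) satisfies
\begin{align*}
&\limsup_{n\to\infty}n^{-1}\log\E\|x(n)\|^s\le0 &&\text{if } s>0,\\
&\limsup_{n\to\infty}n^{-1}\log\|x(n)\|\le0\ \text{ almost surely}
&&\text{if } s=0.
\end{align*}
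These conditions only exclude exponential growth. In particular, almost
sure boundedness of the solutions implies stability of order $0$, and no
uniformity over regimes is required.

\begin{thrm}\label{Tmain}
Let $0\le s<\infty$. Let $\fM$ be absolutely stable of order $s$, and let
$\sigma_{p,\eps}=\sigma_{p,\eps}(\fM)>0$.
\begin{enumerate}
\item[\rm(a)] If $s>0$, then
\begin{equation}\label{Ea}
\chi_s(\fM)\le\frac{(1-\eps)^{-1/s}}{\sigma_{p,\eps}}.
\end{equation}
\item[\rm(b)] If {\rm(\ref{H})} holds and $\eps<1/4$, then
\begin{equation}\label{Eb}
\chi_s(\fM)\le
\Bigl(\frac{L^{2p\eps}}{\sigma_{p,\eps}}\Bigr)^{1/(1-4\eps)}.
\end{equation}
\item[\rm(c)] If {\rm(\ref{H})} holds and $\eps<1/2$, then
\begin{equation}\label{Ec}
\chi_s(\fM)\le\Bigl(\frac{L^{2p}}{\sigma_{p,\eps}}\Bigr)^{C(\eps)},
\qquad C(\eps)=(32/c^2)^{\lceil32/c^3\rceil},\quad c=1-2\eps .
\end{equation}
\end{enumerate}
\end{thrm}

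Part (a) is a direct extension of the argument of \cite{KKP}; for a single
law compare \cite{Feng}. It contains (\ref{old}). Indeed, if the products
of $\fA$ are bounded, then $\fM(\fA)$ is stable of every order and
$\chi_s(\fM(\fA))=\chi(\fA)$. Take $\eps$ as in Theorem~\ref{Tdet} and let
$s\to\infty$.

The substance of the theorem is in parts (b) and (c), which are uniform in
$s$ and include $s=0$. The constant $C(\eps)$ is large and we have not
optimized it. The purpose of (c) is the range of $\eps$, which cannot be
enlarged, as Example~\ref{Exhalf} will show.

For the families of Example~\ref{Exco} that satisfy (\ref{H}), part (b)
bounds $\chi_0$ explicitly in terms of the original measure
$\sigma_p(\fA)$. Example~\ref{Exnoise} gives the following.

\begin{cor}
Let $\fM$ consist of the laws of $U+\delta\Xi$, where $U$ runs over any set
of matrices, $0<\delta\le1$, and the norm and $\Xi$ are as in
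Example~\ref{Exnoise}. If {\rm(\ref{H})} holds and $\fM$ is absolutely
stable of order $s\ge0$, then, in every dimension,
\[
\chi_s(\fM)\le 612\,\delta^{-1}\log(eL/\delta).
\]
\end{cor}
\begin{proof}
Put $u=\log(eL/\delta)\ge1$ and $\eps=1/(8u)$. The base in (\ref{Eb}) is at
most $15u/\delta$, and the exponent is at most $1+1/u$. Finally,
$(15u/\delta)^{1/u}\le15e$.
\end{proof}

With a margin of stability, the estimate extends to the highest peak of a
whole trajectory.

\begin{cor}\label{Ctail}
Assume {\rm(\ref{H})}, $\eps<1/2$ and $\sigma_{p,\eps}(\fM)>0$. Let
$e^\gamma\fM$ be absolutely stable of order $0$ for some $\gamma>0$. Let
$B$ be the right-hand side of {\rm(\ref{Ec})}, or of {\rm(\ref{Eb})} if
$\eps<1/4$, with $L^2$ in place of $L$. Then in every regime of $\fM$,
\[
\Pp\Bigl\{\sup_{n\ge0}\|X_n\|>tB\Bigr\}\le t^{-r}\quad(t\ge1),
\qquad r=\frac{8\gamma}{\log^2(BL^2)}.
\]
\end{cor}
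\begin{proof}
Necessarily $\gamma\le\log L$. So $e^\gamma\fM$ satisfies (\ref{H}) with
$L^2$, and its $(p,\eps)$-measure is at least that of $\fM$. Hence
$\chi_0(e^\gamma\fM)\le B$.

Fix a regime and a horizon $n$. Put $Z_k=\log\|X_k\|+\gamma k$, $W_n=Z_n$
and $W_k=\max\{Z_k,\E(W_{k+1}\mid\F_k)\}$. Then $W$ is a supermartingale,
and $W_k=\E(Z_\tau\mid\F_k)$ for some stopping time $\tau\in[k,n]$. Since
$\|X_\tau\|\le\|X_{k,\tau}\|\,\|X_k\|$, we get $Z_k\le W_k\le Z_k+\log B$.
Thus, given $\F_k$, the variable $W_{k+1}$ lies in an interval of length
$w=\log(BL^2)$. By Hoeffding's lemma,
\[
\E(e^{rW_{k+1}}\mid\F_k)\le e^{rW_k+r^2w^2/8}=e^{r(W_k+\gamma)}.
\]
So $e^{r(W_k-\gamma k)}$ is a supermartingale. It dominates $\|X_k\|^r$ and
starts at a value at most $B^r$. Apply the maximal inequality for
nonnegative supermartingales and let $n\to\infty$.
\end{proof}

The \emph{worst-case Lyapunov exponent} $\lambda(\fM)$ is the least
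$\lambda$ such that $\limsup n^{-1}\log\|X_n\|\le\lambda$ almost surely in
every regime. Let $\ell_n$ be the supremum of $\E\log\|X_n\|$ over all
regimes. The next statement carries the a priori Gelfand estimates of
\cite{Koz} over to systems with noise.

\begin{cor}\label{Cgel}
Assume {\rm(\ref{H})}, $\eps<1/2$ and $\sigma_{p,\eps}(\fM)>0$. Then for
all $n\ge1$,
\[
0\le\frac{\ell_n}{n}-\lambda(\fM)\le
\frac{C(\eps)}{n}\log\frac{L^{5p}}{\sigma_{p,\eps}(\fM)}.
\]
\end{cor}
\begin{proof}
In every regime the variables $\log\|X_{jn,(j+1)n}\|$ are bounded and have
conditional means at most $\ell_n$. The strong law for bounded martingale
differences gives the left inequality. For the right one, write
$\lambda=\lambda(\fM)$ and note that $|\lambda|\le\log L$. The family
$e^{-\lambda}\fM$ is stable of order $0$, satisfies (\ref{H}) with $L^2$,
and has measure at least $L^{-p}\sigma_{p,\eps}(\fM)$. Apply (\ref{Ec}) to
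it.
\end{proof}

\subsection*{\normalsize Proof of Theorem \protect\ref{Tmain}}
The first lemma is the random version of the repetition argument of
\cite{KKP}.

\begin{lem}\label{Lrep}
Let $s\ge0$, and assume {\rm(\ref{H})} if $s=0$. Suppose that for every
unit $x$ there are a regime and a bounded stopping time $\tau$ with
$[\,\|X_\tau x\|\,]_s>1$. Then $\fM$ is not absolutely stable of order $s$.
If $s=0$, then for every $x(0)\ne0$ there is a regime in which
$\liminf n^{-1}\log\|x(n)\|>0$ almost surely.
\end{lem}
\begin{proof}
For a fixed regime and $\tau$, the function
$x\mapsto[\,\|X_\tau x\|\,]_s$ is continuous on the unit sphere. By
compactness there are $\mu>1$ and a finite list of pairs (regime, stopping
time) such that for each unit $x$ some pair gives
$[\,\|X_\tau x\|\,]_s\ge\mu$. The stopping times in the list are bounded by
some $K$. After discarding unused pairs, each of them is positive with
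positive probability.

Run independent copies of these pairs one after another. Each time take the
first pair suited to the current direction of the state, or any pair if the
state is zero. The time $\theta_j$ at which the $j$th run ends satisfies
$\theta_j\le jK$ and tends to infinity almost surely, so this defines a
regime.

If $s>0$, then
\[
\sum_{n\le jK}\E\|x(n)\|^s\ge\E\|x(\theta_j)\|^s\ge\mu^{sj}\|x(0)\|^s,
\]
which contradicts stability. If $s=0$, the increments of
$\log\|x(\theta_j)\|$ are bounded and have conditional means at least
$\log\mu$. The strong law for martingale differences and (\ref{H}) give
$\liminf n^{-1}\log\|x(n)\|\ge K^{-1}\log\mu$ almost surely.
\end{proof}

Fix $0<\sigma<\sigma_{p,\eps}$. It is enough to prove the three estimates
with $\sigma$ in place of $\sigma_{p,\eps}$.

For part (a), take any regime and a bounded stopping time $\tau$. Given a
unit $x$, first produce a $\sigma$-steering $z$ of $x$, and then run this
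regime independently. By (\ref{steerR}),
\[
\E\|X_\tau z\|^s\ge(1-\eps)\sigma^s\,\E\|X_\tau\|^s .
\]
The right-hand side does not depend on $x$, so by Lemma~\ref{Lrep} it is at
most $1$. This proves (\ref{Ea}).

\medskip
From now on assume (\ref{H}), and put
\[
h=\log(1/\sigma),\qquad J=2p\log L .
\]
Since $\sigma\le L^p$, we have $h+J\ge0$. Fix a horizon $n$, and let $g$ be
the supremum of $\log[\,\|X_\tau\|\,]_s$ over all regimes and all stopping
times $\tau\le n$. Then $0\le g<\infty$. We have to bound $g$ independently
of $n$.

Fix $\eta>0$. Choose a regime, called the \emph{reference regime}, and a
stopping time $\tau\le n$ with
\begin{equation}\label{near}
\log[\,\|X_\tau\|\,]_s\ge g-\eta .
\end{equation}
Below, $X_k$ refers to this regime. Fix a unit $x$ and a $\sigma$-steering
$z$ of $x$ independent of the reference regime, and add $z$ to all the
$\sigma$-fields $\F_k$. Let $\Q$ be the probability with density
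$\|X_\tau\|^s/\E\|X_\tau\|^s$, so that $\Q=\Pp$ when $s=0$. (This change of
measure is standard for moments of matrix products; see \cite{GL}.) Under
$\Q$ the vector $z$ keeps its law and remains independent of the reference
regime.

For $k\le\tau$ put
\[
v_k=\begin{cases}\E(\log\|X_\tau\|\mid\F_k),&s=0,\\
s^{-1}\log\E(\|X_\tau\|^s\mid\F_k),&s>0,\end{cases}
\]
and
\[
a_k=g+\log\|X_k\|-v_k,\qquad
d_k=\log\frac{\sigma\|X_k\|}{\|X_kz\|},\qquad
G_k=\Q(d_\tau\le0\mid\F_k).
\]
Informally, $a_k$ is the part of the gain $g$ that the reference regime has
used up, $d_k$ is the lag of the solution starting at $z$, and $G_k$ is the
chance that this solution will have caught up at the end. The process $a_k$
does not depend on $z$, and $a_\tau=g$. The process $G_k$ is a
$\Q$-martingale with values in $[0,1]$.

\begin{lem}\label{Lprop}
These processes have the following properties.
\begin{enumerate}
\item[\rm(i)] $d_0\le J$, and $d_{k+1}\le d_k+J$ for $k<\tau$.
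\item[\rm(ii)] $\Q\{d_\rho>0\}\le\eps$ for every stopping time
$\rho\le\tau$ that is determined by the reference regime alone. In
particular, the martingale $G$ has mean at least $1-\eps$.
\item[\rm(iii)] $a_k\ge G_k\max\{d_k,0\}$ for $k\le\tau$.
\item[\rm(iv)] For every stopping time $\rho\le\tau$, possibly depending on
$z$, we have $\E_\Q a_\rho\le g+\eta$ and
\begin{equation}\label{gain}
\log[\,\|X_\rho z\|\,]_s\ge\E_\Q(a_\rho-d_\rho)-h-\eta .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(i) We have $\sigma\le L^p$ and $\|z\|\ge L^{-p}$. One step multiplies
$\|X_k\|/\|X_kz\|$ by at most $L^2$.

(ii) Condition on the reference regime and apply (\ref{steerR}) to
$R=X_\rho$.

(iii) On $\{k\le\tau\}$ put
\[
\kappa=\log\|X_{k,\tau}\|+\log\|X_k\|-\log\|X_\tau\|\ge0 .
\]
From $\|X_\tau z\|\le\|X_{k,\tau}\|\,\|X_kz\|$ we get
$d_\tau\ge d_k-\kappa$. So $\kappa\ge\max\{d_k,0\}$ whenever $d_\tau\le0$,
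and it is enough to show that $\E_\Q(\kappa\mid\F_k)\le a_k$.

Condition on any event of $\F_k$ of positive probability contained in
$\{k\le\tau\}$, and start the clock at $k$. This gives a regime with the
stopping time $\tau-k\le n$, to which the definition of $g$ applies. For
$s=0$ it follows that $\E(\log\|X_{k,\tau}\|\mid\F_k)\le g$, which is the
required inequality. For $s>0$ it follows that
$\E(\|X_{k,\tau}\|^s\mid\F_k)\le e^{sg}$. Hence
\[
\E_\Q(e^{s\kappa}\mid\F_k)
=e^{-sv_k}\|X_k\|^s\,\E(\|X_{k,\tau}\|^s\mid\F_k)\le e^{sa_k},
\]
and Jensen's inequality applies.

(iv) If $Y>0$ is $\F_\rho$-measurable and $\log Y$ is bounded, then
\begin{equation}\label{tilt}
\log[Y]_s\ge\log[\,\|X_\tau\|\,]_s+\E_\Q(\log Y-v_\rho).
\end{equation}
For $s=0$ this is an identity. For $s>0$ it follows by Jensen's inequality
from $\E Y^s=\E\|X_\tau\|^s\cdot\E_\Q(Y^se^{-sv_\rho})$.

For $Y=\|X_\rho\|$ we have $\log Y-v_\rho=a_\rho-g$ and $\log[Y]_s\le g$.
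For $Y=\|X_\rho z\|$ we have $\log Y-v_\rho=a_\rho-d_\rho-h-g$. Both claims
now follow from (\ref{tilt}) and (\ref{near}).
\end{proof}

In view of (\ref{gain}), we look for a stopping time at which $a$ exceeds
$d$ on average. For small $\eps$ it is enough to give up when the lag
exceeds $2g$.

\begin{lem}\label{Lquarter}
There is a stopping time $\rho\le\tau$ with
\[
\E_\Q(a_\rho-d_\rho)\ge(1-4\eps)g-\eps J-\eta .
\]
\end{lem}
\begin{proof}
Let $\rho$ be the first $k<\tau$ with $d_k>2g$, and let $\rho=\tau$ if
there is none. Put $S=\{\rho<\tau\}$. By (i), $d_\rho\le2g+J$.

On $S$, property (iii) gives $a_\rho-d_\rho\ge-(2g+J)(1-G_\rho)$. Off $S$
we have $a_\rho=g$, and $G_\rho$ is the indicator of $\{d_\rho\le0\}$, so
$a_\rho-d_\rho\ge g-(2g+J)(1-G_\rho)$. Since $\E_\Q(1-G_\rho)\le\eps$,
\begin{equation}\label{q1}
\E_\Q(a_\rho-d_\rho)\ge g-g\,\Q(S)-(2g+J)\eps .
\end{equation}

On $S$ we also have $a_\rho\ge2gG_\rho$. Using $\E_\Q a_\rho\le g+\eta$ and
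$a_\rho=g$ off $S$, we obtain
\[
2g\,(\Q(S)-\eps)\le\E_\Q(a_\rho;S)\le g\,\Q(S)+\eta .
\]
Thus $g\,\Q(S)\le2g\eps+\eta$. Substitute this in (\ref{q1}).
\end{proof}

To reach $\eps<1/2$ we use the fact that the bounded martingale $G$ is
almost constant while $a$ crosses one of many consecutive ranges of values.
The decision whether to go on is made at the beginning of that range.

\begin{lem}\label{Lhalf}
If $\eps<1/2$ and $g>0$, there is a stopping time $\rho\le\tau$ with
\[
\E_\Q(a_\rho-d_\rho)\ge g/C(\eps)-J .
\]
\end{lem}
\begin{proof}
Put $c=1-2\eps$, $\gamma=c/4$, $b=32/c^2$ and $m=\lceil32/c^3\rceil$, so
that $C(\eps)=b^m$.

\emph{Choice of the range.} For $0\le j\le m$ let $\rho_j$ be the first $k$
with $a_k\ge b^{j-m}g$. These times are nondecreasing in $j$, do not exceed
$\tau$ because $a_\tau=g$, and are determined by the reference regime. By
orthogonality of martingale increments,
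\[
\sum_{j<m}\E_\Q(G_{\rho_{j+1}}-G_{\rho_j})^2
\le\operatorname{Var}_\Q G_{\rho_m}\le\tfrac14 .
\]
Fix $j$ whose term is at most $1/(4m)$. Write $\alpha=\rho_j$,
$\beta=\rho_{j+1}$ and $D=b^{j-m}g\ge g/C(\eps)$. Then
\begin{equation}\label{levels}
a_k<D\ \ (k<\alpha),\qquad a_k<bD\ \ (k<\beta),\qquad a_\beta\ge bD .
\end{equation}

\emph{The stopping rule.} Put $H=G_\alpha-\gamma$. Let $\zeta$ be the first
$k\le\alpha$ with $G_k<\gamma$, and let $\xi$ be the first
$k\in[\alpha,\beta]$ with $G_k<H$. Each of them is $\infty$ if there is no
such $k$. Kolmogorov's maximal inequality for martingales gives
\[
\Q\{\xi<\infty\}\le\frac1{4m\gamma^2}\le\frac c8 .
\]
Define
\[
\pi_1=\Q(\xi<\infty\mid\F_\alpha),\qquad
\pi_2=\Q(d_\beta>0\mid\F_\alpha),\qquad Z=H-2\pi_1-\pi_2,
\]
and the event $S=\{\zeta=\infty,\ Z>0\}\in\F_\alpha$. Let
\[
\rho=\min\{\zeta,\alpha\}\ \text{ off } S,\qquad
\rho=\min\{\xi,\beta\}\ \text{ on } S .
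\]
This is a stopping time, and $\rho\le\tau$.

By optional stopping,
$\E_\Q(G_\alpha;\zeta<\infty)=\E_\Q(G_\zeta;\zeta<\infty)\le\gamma$. By
(ii), $\E_\Q G_\alpha\ge1-\eps$ and $\E_\Q\pi_2\le\eps$. Therefore
\begin{equation}\label{Zpos}
\E_\Q(Z;S)\ge\E_\Q(Z;\zeta=\infty)
\ge(1-\eps-\gamma)-\gamma-\frac c4-\eps=\frac c4 .
\end{equation}

\emph{The cost of stopping early.} Suppose that $\rho\le\alpha$. If
$\rho\ge1$, then at time $k=\rho-1$ we have $a_k<D$ and $G_k\ge\gamma$, so
$d_k\le D/\gamma$ by (iii). By (i), which also covers the case $\rho=0$,
\begin{equation}\label{early}
d_\rho\le D/\gamma+J\qquad\text{on }\{\rho\le\alpha\}.
\end{equation}
Since $a_\rho\ge0$, we get $a_\rho-d_\rho\ge-D/\gamma-J$ off $S$.

\emph{The gain from going on.} On $S$ we have $0<H\le1$. If $\rho>\alpha$,
then at time $k=\rho-1$ we have $a_k<bD$ and $G_k\ge H$. By (iii) and (i),
\[
d_\rho\le bD/H+J .
\]
This also holds when $\rho=\alpha$, by (\ref{early}) and $b\ge1/\gamma$.
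Further, on $S\cap\{\xi=\infty\}$ we have $\rho=\beta$. So $a_\rho\ge bD$
there by (\ref{levels}), and on $S$ the lag $d_\rho$ can be positive only
if $\xi<\infty$ or $d_\beta>0$. Consequently, on $S$,
\[
\E_\Q(a_\rho-d_\rho\mid\F_\alpha)
\ge bD(1-\pi_1)-\frac{bD}H(\pi_1+\pi_2)-J
\ge\frac{bD}H\,Z-J\ge bDZ-J .
\]

Adding the contributions of $S$ and of its complement, and using
(\ref{Zpos}), we find
\[
\E_\Q(a_\rho-d_\rho)\ge\frac{bDc}4-\frac D\gamma-J
=\frac{4D}c-J\ge\frac g{C(\eps)}-J. \qedhere
\]
\end{proof}

We can now complete the proof of the theorem. Steering $x$ to $z$ and then
following the reference regime up to time $\rho$ gives a regime and a
stopping time bounded by $p+n$, with final state $X_\rho z$.

Suppose that $\eps<1/4$ and $(1-4\eps)g>h+\eps J$. By (\ref{gain}) and
Lemma~\ref{Lquarter},
\[
\log[\,\|X_\rho z\|\,]_s\ge(1-4\eps)g-\eps J-h-2\eta>0
\]
if $\eta$ was chosen small enough. Since $x$ was arbitrary,
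Lemma~\ref{Lrep} contradicts stability. Hence
$g\le(h+\eps J)/(1-4\eps)$ for every horizon $n$, which is (\ref{Eb}).

Suppose that $\eps<1/2$ and $g>C(\eps)(h+J)$. Then $g>0$. By (\ref{gain})
and Lemma~\ref{Lhalf},
\begin{equation}\label{final}
\log[\,\|X_\rho z\|\,]_s\ge g/C(\eps)-J-h-\eta>0
\end{equation}
for small $\eta$ and every unit $x$. This again contradicts stability, and
(\ref{Ec}) follows. \qed

\subsection*{\normalsize Application to randomly desynchronized systems}
Let $A=(a_{ij})$ be an $N\times N$ matrix, and let $A_i$ be the identity
matrix with its $i$th row replaced by the $i$th row of $A$. In the
desynchronized system $x(n+1)=A_{i(n)}x(n)$, only the component with index
$i(n)$ is updated at time $n$. The overshoot estimate of \cite{KKP} for
this system needs stability under every order of the updates.

Suppose instead that $i(n)$ is random, and that its conditional
distribution given the past is only known to lie in a set $\Pi$ of
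probability vectors. This covers, for instance, processors whose speeds
drift within known limits, possibly in response to the state. Let
$\fM(A,\Pi)$ be the corresponding family of laws.

\begin{thrm}
Let $A$ be irreducible, that is, not block triangular after any permutation
of the coordinates. Suppose that $1$ is not an eigenvalue of $A$, that
$a_{ii}\notin\{0,-1\}$ for all $i$, and that each index has positive
probability under some vector of $\Pi$. Put
$L=\max_i\max\{\|A_i\|,\|A_i^{-1}\|\}$. Then
$\sigma=\sigma_{p,1/8}(\fM(A,\Pi))$ is positive for some $p$, and for each
$s\ge0$ absolute stability of order $s$ implies
\[
\chi_s(\fM(A,\Pi))\le L^{p/2}\sigma^{-2}.
\]
\end{thrm}
\begin{proof}
By \cite[Example~2]{KKP}, the first two assumptions imply that
$A_1,\dots,A_N$ have no nontrivial common invariant subspace. The
eigenvalues of $A_i$ lie in $\{1,a_{ii}\}$. So $A_i$ is invertible, and no
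ratio of two distinct eigenvalues of $A_i$ is a root of unity. Apply
Theorem~\ref{Tpos}, and then (\ref{Eb}) with $\eps=1/8$.
\end{proof}

\section*{\centering\normalsize ROBUSTNESS OF ALMOST SURE INSTABILITY}
The proof of Theorem~\ref{Tmain} shows that instability can be certified by
finitely many regimes of bounded duration. Such a certificate survives
small changes of the matrices. For a Borel map $\Phi$ of the space of
matrices into itself, let $\Phi\fM$ be the family of images under $\Phi$ of
the laws in $\fM$.

\begin{thrm}
Assume {\rm(\ref{H})}, $\eps<1/2$ and $\sigma_{p,\eps}(\fM)>0$. Suppose
that $\fM$ is not absolutely stable of order $0$. Then there is $\delta>0$
with the following property. If $\|\Phi(A)-A\|\le\delta$ on $\supp\fM$,
then for every $x(0)\ne0$ there is a regime of $\Phi\fM$ in which
$\liminf n^{-1}\log\|x(n)\|>0$ almost surely.
\end{thrm}
\begin{proof}
We have $\lambda(\fM)>0$, so $\ell_n\to\infty$ by Corollary~\ref{Cgel}.
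Hence $g>C(\eps)(h+J)$ for $s=0$ and a sufficiently long horizon. The
derivation of (\ref{final}) did not use stability, so the hypothesis of
Lemma~\ref{Lrep} holds for $\fM$. Take $\mu>1$ and the finite list from the
proof of that lemma.

In each regime of the list replace $A(n)$ by $\Phi(A(n))$, keeping the
filtration and the stopping time. The results are regimes of $\Phi\fM$. If
$\delta$ is small, then $\Phi\fM$ satisfies (\ref{H}) with $2L$, and each
$\log\|X_\tau x\|$ changes by at most $\frac12\log\mu$, uniformly over unit
$x$. So Lemma~\ref{Lrep} applies to $\Phi\fM$.
\end{proof}

We end with two examples, both in the Euclidean plane. They show that
neither the condition $\eps<1/2$ nor the condition on the inverses can be
removed from Theorem~\ref{Tmain}(c). The first is of the type introduced by
Kifer \cite{Kif}.

\begin{ex}\label{Exhalf}
Let $\fM$ consist of the single law that gives probability $1/2$ to each of
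\[
A_\pm=\begin{pmatrix}0&e^{\mp1}\\ e^{\pm1}&0\end{pmatrix}.
\]
If $x$ lies on a coordinate axis, let $\theta$ be $0$ or $1$ according to a
fair coin. Then $X_\theta x$ lies on each axis with probability $1/2$. For
any other $x$ the vectors $A_\pm x$ are linearly independent, and we take
$\theta=1$. In both cases $\Pp\{y(X_\theta x)=0\}\le1/2$ for all $y\ne0$.
For each of the two rules, the largest $\sigma$ with
$\Pp\{|y(X_\theta x)|<\sigma\}\le1/2$ is a continuous function of $(x,y)$.
By compactness, $\sigma_{1,1/2}(\fM)>0$. In particular, the family
$\{A_+,A_-\}$ is quasi-controllable.

The two nonzero entries of $X_n$ are $e^{\pm S_n}$, where $S_n$ is a simple
symmetric random walk. Hence $\|X_n\|=e^{|S_n|}$. The family is stable of
order $0$, but $\E|S_n|\to\infty$, so $\chi_0(\fM)=\infty$. Exponential
stability does not restore an a priori bound. Indeed, as
$\gamma\downarrow0$ we have $\chi_0(e^{-\gamma}\fM)\to\infty$, while $L$
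and $1/\sigma_{1,1/2}$ stay bounded.

For $s>0$ put $\fM_s=(\cosh s)^{-1/s}\fM$. Since
\[
2\cosh^ns-1\le\E e^{s|S_n|}\le2\cosh^ns,
\]
this family is stable of order $s$, and $\chi_s(\fM_s)\ge2^{1/s}$. Also
$\sigma_{1,1/2}(\fM_s)\ge\sigma_{1,1/2}(\fM)/e$. Thus at $\eps=1/2$ the
estimate (\ref{Ea}) is attained up to a factor independent of $s$.
\end{ex}

\begin{ex}
Fix any $\eps\in(0,1)$, and choose $p$ and $q>0$ with
$1/(p+1)+pq\le\eps$. Choose $\varphi_0$ with $\varphi_0/\pi$ irrational and
\[
T=\sum_{k\ge1}(1-q)^k\,\bigl|\log|\cos k\varphi_0|\bigr|<\infty .
\]
Almost every $\varphi_0$ will do, because the series has a finite integral
over $[0,2\pi]$. Let $R_\varphi$ be the rotation through $\varphi$, and let
$P$ be the orthogonal projection onto the first axis. Let $\fM_\varphi$
consist of the single law that gives probability $1-q$ to
$e^{T+1}R_\varphi$ and probability $q$ to $e^{T+1}P$.

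For $\varphi$ near $\varphi_0$, the angles between the lines
$\R R_\varphi^jx$, $0\le j\le p$, are bounded away from zero. So at most
one of these lines is close to $\ker y$. Taking $\theta$ uniform on
$\{0,\dots,p\}$, we see that $\sigma_{p,\eps}(\fM_\varphi)$ is bounded
away from zero.

The norm $\|X_n\|$ equals $e^{(T+1)n}\prod_i|\cos k_i\varphi|$, where the
$k_i$ are the numbers of rotations between consecutive projections. The
expected number of $i$ with $k_i=k$ is at most $n(1-q)^k$. So
$\E\log\|X_n\|\ge n$ at $\varphi=\varphi_0$. For fixed $n$ this expectation
is continuous at $\varphi_0$. Hence $\chi_0(\fM_\varphi)\to\infty$ as
$\varphi\to\varphi_0$.

On the other hand, for the dense set of angles $\varphi=\pi j/(2k)$ with
$j$ odd we have $PR_\varphi^kP=0$. For these angles every solution almost
surely reaches zero in finite time. Thus for singular matrices almost sure
stability gives no bound on $\chi_0$ in terms of $p$, $\eps$,
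$\sigma_{p,\eps}$ and the norms of the matrices that is locally bounded in
these data.
\end{ex}

\end{document}
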